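\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,cite}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\T}{^{\rm T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cp}{cap}
\allowdisplaybreaks

\begin{document}

\title{\LARGE A Two-Thirds Power Law for Static, Conservative, Topology-Preserving Semistabilization of Diffusive Network Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine the worst-case $\mathcal{H}_2$ loss of static linear feedback that must be local and must also preserve the conservation law of a network. The plant is an undirected diffusive network with at most $n$ nodes, driven by local conservative noise. The state and control weights are the identity, and the initial state is deterministic. Conservation alone costs nothing, and locality alone costs a factor of at most $5/4$. We prove that the two together cost a worst-case factor of order exactly $(n/r)^{2/3}$, where $1\le r\le n$ is the feedback radius. The case $r=1$ is the topology-preserving semistabilization problem of Hui and Liu, restricted to conservative gains. The upper bound holds for every connected graph and all nonnegative coupling weights, and it is achieved by a symmetric consensus gain obtained from a semidefinite program. Its proof shows that added conductances of total weight $O(n)$ can replace the ground of a resistor network for all local current injections at once. The lower bound covers gains of arbitrary sign, magnitude, and asymmetry. It is attained in order by weighted paths and, for $r=1$, by two cliques and a bridge with unit coupling weights.
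\end{abstract}

\section{Introduction}

A semistable system converges to an equilibrium that may depend on its initial state. This is the appropriate behavior for a network that computes an average or carries a conserved quantity. Building on deterministic optimal semistable control \cite{HHC}, Hui and Liu \cite{HL} introduced \textit{Linear-Quadratic Semistabilizers} (LQS). These are static gains that have the topology of the plant, make the closed loop semistable, and minimize an $\mathcal{H}_2$ cost. They recast the design as a nonconvex program and treat it by swarm optimization, without an estimate of the optimal cost. We ask how good any such design can be if it retains a continuum of equilibria.

Two examples motivate the question. The first is a closed compartmental network, such as a set of connected reservoirs. Disturbances move material between adjacent compartments, and the controller may redistribute material but may not create or remove it. Every disturbance can be undone in the neighborhood where it occurred, so one might expect local feedback to be nearly optimal.

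The second example suggests that it need not be. Join two cliques of $m$ nodes by one edge, give every edge unit coupling, and put noise of intensity $m$ on the bridge. A centralized controller has cost $O(1)$, since it can measure the average of each clique and spread its correction. A local controller must infer the imbalance from the two ends of the bridge, which fluctuate rapidly. Heuristically, a gain $k$ on the bridge leaves a state variance of order $m/k$ and spends a control effort of order $k^2$. The best compromise costs $m^{2/3}$. We prove that no conservative topology-preserving gain improves this order, and that no network in our class is worse.

The closest earlier lower bounds concern coherence. Bamieh, Jovanovi\'c, Mitra, and Patterson \cite{BJMP} showed that local relative feedback performs poorly on large low-dimensional lattices, and \cite{TMSB} extends this to a class of dynamic controllers. These results assume spatially invariant gains and independent noise at each node. Such assumptions on the gains can matter, since asymmetric and spatially varying gains improve the scaling in vehicle formations \cite{LFJ}. Graph-theoretic limits for symmetric networks appear in \cite{SM}. Jensen and Bamieh \cite{JB} treat locality and relative feedback as separate constraints, and show that relative feedback can be incompatible with localized \textit{closed-loop maps}. In the other direction, when there is no conservation constraint and the plant and the growth of the graph satisfy uniform bounds, the loss from locality decays exponentially in the feedback radius \cite{SLQWA}; see also \cite{ZM}. Symmetric consensus gains can be designed by convex programming \cite{GBS,HJ}, and worst-case cost ratios were used in \cite{LD} for design with limited model information. To our knowledge, no matching bounds over all graphs were known for the ratio between local conservative control and centralized control.

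Our main result, Theorem~\ref{thm_main}, gives such bounds for undirected diffusive networks with local conservative noise, identity cost weights, and a deterministic initial state. Over networks with at most $n$ nodes, the worst ratio between the best conservative static gain of radius $r\le n$ and the centralized optimum is
\begin{equation*}
\Theta\big((n/r)^{2/3}\big).
\end{equation*}
Thus a bounded loss on this whole class requires a radius proportional to $n$.

In the first part of this paper, we prove the upper bound. The centralized cost is governed by a resistor network in which every node is grounded through a unit conductance. A conservative controller has no ground, and the main step is to imitate it with local conductances. The tools are classical: the ground-state identity \cite{KLW}, a weighted form of the Kiefer--Wolfowitz optimal design argument \cite{KW}, and Maz'ya's truncation method \cite{Mazya}. We prove the forms that we need.

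In the second part, we prove the lower bound. The difficulty is that a gain may be very large, signed, and asymmetric, and so might suppress the fluctuations that corrupt its own measurements. We exclude this by a lower bound on the closed-loop covariance that depends on the gain only through its cost.

\section{Problem Formulation for Diffusive Network Systems}\label{sec_pf}

Let $\G=(\V,\mathcal{E})$ be a connected undirected graph with $n\ge2$ nodes, and let $\mathcal{B}_s(j)$ be the set of nodes within distance $s$ of $j$. For a positive integer $r$, a matrix is \textit{$r$-local} if its $(i,j)$ entry vanishes whenever $i\notin\mathcal{B}_r(j)$. We write $\one_A$ for the indicator vector of $A$, $\one$ for the all-ones vector, and $e_i$ for the $i$th unit vector. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. For a symmetric matrix $H$, we write $H[f]=f\T Hf$ and denote the pseudoinverse by $H^{+}$. Inequalities between symmetric matrices are in the semidefinite order.

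A \textit{Laplacian} is a symmetric matrix $L$ with $L[f]=\sum_{\{i,j\}}a_{ij}(f_i-f_j)^2$, where $a_{ij}\ge0$. Its \textit{total weight} is $\sum_{\{i,j\}}a_{ij}$, and its \textit{degrees} are its diagonal entries. Its norm is at most twice its largest degree.

\begin{definition}
A \textit{closed diffusive network} on $\G$ is a system
\begin{equation}\label{plant}
\dot x(t)=-Lx(t)+u(t)+Dw(t),
\end{equation}
where $L$ is a $1$-local Laplacian, $D\in\R^{n\times n}$ is nonzero and $1$-local with $\one\T D=0$, and $w$ is standard white noise.
\end{definition}

This is the model of \cite[Section II]{HL} with $a_{ij}=a_{ji}\ge0$ and $a_{ii}=d_{ii}=0$. The other noise coefficients $d_{ij}$ are arbitrary real numbers.

Let $u=Kx$ and $\tilde A=K-L$. The gain $K$ is \textit{semistabilizing} if $\lim_{t\to\infty}e^{\tilde At}$ exists. Take $x(0)$ deterministic, and set $x_\infty=\lim_{t\to\infty}\mathbb{E}[x(t)]$ and $u_\infty=Kx_\infty$. The LQS cost with identity weights is
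\begin{align}
J(K)&=\lim_{t\to\infty}\frac1t\,\mathbb{E}\int_0^t\big(\|x(s)-x_\infty\|^2+\|u(s)-u_\infty\|^2\big)\,{\rm d}s\nonumber\\
&=\int_0^\infty\big(\|e^{\tilde At}D\|_{\rm F}^2+\|Ke^{\tilde At}D\|_{\rm F}^2\big)\,{\rm d}t,\label{cost}
\end{align}
which may be infinite. Positive scalar weights reduce to this case by a change of time scale.

\begin{definition}
A gain is \textit{conservative} if $\one\T K=0$. Let $\mathcal{K}_r$ be the set of conservative, $r$-local, semistabilizing gains, and let $J_r=\inf_{K\in\mathcal{K}_r}J(K)$. Let $J_*$ be the infimum of $J$ over all semistabilizing gains. Finally, let $\Gamma(n,r)$ be the supremum of $J_r/J_*$ over all closed diffusive networks with at most $n$ nodes.
\end{definition}

The topology-preserving gains of \cite{HL} are exactly the $1$-local ones, and they are conservative exactly when the coefficients $k_{ii}$ there vanish. No sign, symmetry, or magnitude condition is imposed on $\mathcal{K}_r$. Since we work with infima, we need no result on the existence of an optimal structured gain.

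\section{Mathematical Preliminaries}

Throughout, $W=DD\T$. The first lemma records standard facts; compare \cite[Section III]{HL}. Its last part explains why conservation is the natural constraint here.

\begin{lemma}\label{lem_cov}
Let $K$ be semistabilizing with $J(K)<\infty$. Then $Q=\int_0^\infty e^{\tilde At}We^{\tilde A\T t}\,{\rm d}t$ satisfies
\begin{equation}\label{lyap}
\tilde AQ+Q\tilde A\T+W=0,\qquad J(K)=\tr Q+\tr KQK\T.
\end{equation}
If $K$ is conservative, then $Q\one=0$. If ${\rm rank}\,D=n-1$ and $\tilde A$ is singular, then $K$ is conservative.
\end{lemma}

\begin{IEEEproof}
The function $e^{\tilde At}D$ converges and is square integrable, so its limit is zero. Integrating the derivative of $e^{\tilde At}We^{\tilde A\T t}$ gives (\ref{lyap}). If $K$ is conservative, then $\one\T e^{\tilde At}D=\one\T D=0$, and hence $Q\one=0$. Finally, let $p\T\tilde A=0$ with $p\ne0$. Then $p\T D=p\T e^{\tilde At}D\to0$. If ${\rm rank}\,D=n-1$, this makes $p$ a multiple of $\one$, so that $\one\T K=\one\T\tilde A=0$.
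\end{IEEEproof}

Next we compute $J_*$ and show that each constraint is cheap on its own.

\begin{lemma}\label{lem_bench}
Let $P=(I+L^2)^{1/2}-L$. Then $J_*=\tr PW$ and
\begin{equation}\label{bench}
\tfrac12\tr (I+L)^{-1}W\le J_*\le\tr (I+L)^{-1}W.
\end{equation}
The conservative gain $-P+\frac1n\one\one\T$ has cost $J_*$, and the diagonal gain $-\frac12I$ has cost at most $\frac54J_*$.
\end{lemma}

\begin{IEEEproof}
We have $P^2+PL+LP=I$. Multiplying the Lyapunov equation in (\ref{lyap}) by $P$ and taking traces gives
\begin{equation*}
J(K)=\tr PW+\tr (K+P)Q(K+P)\T
\end{equation*}
whenever $J(K)<\infty$. Since $P\one=\one$, the gain $K=-P+\frac1n\one\one\T$ is conservative. Its closed loop is symmetric and is negative definite on $\one^\perp$. Thus it is semistabilizing with finite cost, and $(K+P)Q=0$.

An eigenvalue $\lambda$ of $L$ corresponds to the eigenvalue $(\sqrt{1+\lambda^2}+\lambda)^{-1}$ of $P$. Hence $(I+2L)^{-1}\le P\le(I+L)^{-1}$. This gives (\ref{bench}) and $J(-\frac12I)=\frac54\tr(I+2L)^{-1}W\le\frac54J_*$.
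\end{IEEEproof}

In view of (\ref{bench}), we need some potential theory for $L_1=L+I$. Let $L$ be any Laplacian on a finite set $X$. For $A\subseteq X$, let $v_A$ minimize $L_1[v]$ subject to $v=1$ on $A$, and define
\begin{equation*}
\cp A=L_1[v_A],\qquad \nu_A=L_1v_A.
\end{equation*}
We regard $\nu_A$ as a measure on $X$. Note that $|A|\le\cp A\le L_1[\one]=|X|$. Products of functions on $X$ are taken entrywise.

\begin{lemma}\label{lem_cap}
Let $A\subseteq B\subseteq X$ and $f\in\R^X$. Then the following statements hold.
\begin{itemize}
\item[$i$)] $0\le v_A\le1$, and $\nu_A$ is nonnegative, is supported on $A$, and has total mass $\cp A$.
\item[$ii$)] $\nu_B\le\nu_A$ on $A$, and $L_1[v_B-v_A]=\cp B-\cp A$.
\item[$iii$)] $L_1[fv_A]\le L[f]+\sum_{i\in A}\nu_A(i)f_i^2$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Truncation to $[0,1]$ does not increase $L_1[\cdot]$, so $0\le v_A\le1$. Minimality gives $\nu_A=0$ off $A$. For $i\in A$, we have $\nu_A(i)=1+\sum_ja_{ij}(1-v_A(j))>0$. Also $\cp A=v_A\T\nu_A=\nu_A(A)$. This proves $i$).

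The function $z=v_B-v_A$ is nonnegative on $B$ and satisfies $L_1z=0$ off $B$. At a negative minimum we would have $(L_1z)_i<0$, so $z\ge0$. Since $z=0$ on $A$, it follows that $L_1z\le0$ on $A$. Moreover, $v_B\T L_1v_A=\cp A$. This proves $ii$).

Finally, with $v=v_A$, expanding both sides verifies the ground-state identity
\begin{equation*}
L_1[fv]=\sum_{\{i,j\}}a_{ij}v_iv_j(f_i-f_j)^2+\sum_if_i^2v_i(L_1v)_i.
\end{equation*}
Together with $i$), this gives $iii$).
\end{IEEEproof}

\section{Capacities and Local Conductances}

\subsection{Conductances on a Given Graph}

In this subsection, $L$ is a Laplacian on a finite set $X$, and $\mathcal{F}$ is a graph on $X$. We assume only that the edges of $\mathcal{F}$ and the edges of positive weight in $L$ together connect $X$. Let $U_j$ consist of $j$ and its neighbors in $\mathcal{F}$. A nonempty subset of $U_j$ is called a \textit{local set} with \textit{hub} $j$. A Laplacian is \textit{on $\mathcal{F}$} if only edges of $\mathcal{F}$ carry positive weight.

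We first choose centers to which every local set is well connected.

\begin{lemma}\label{lem_centers}
There exist distinct nodes $y_1,\ldots,y_\tau$, numbers $m_1\ge\cdots\ge m_\tau>0$ with $\sum_tm_t\le4|X|$, and a Laplacian $N_0$ on $\mathcal{F}$ of total weight at most $4|X|$, with the following property. Every local set $A$ satisfies $\cp A\le m_1$, and
\begin{equation}\label{center}
\min_{i\in A}g_i\le2\sqrt{(L+N_0)[g]/\cp A}
\end{equation}
for every $g$ that vanishes at all $y_t$ with $m_t\ge\cp A$.
\end{lemma}

\begin{IEEEproof}
Examine the local sets once each, in order of nonincreasing capacity. Select $A$ if adding it to the union of the sets selected so far raises the capacity of that union by at least $\frac14\cp A$. The first set is selected, and the capacities of the selected sets sum to at most $4|X|$. Fix a hub $h(A')$ for each selected set $A'$, and define
\begin{equation*}
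N_0[g]=\sum_{A'\ {\rm selected}}\ \sum_{i\in A'}\nu_{A'}(i)\big(g_i-g_{h(A')}\big)^2.
\end{equation*}
This Laplacian is on $\mathcal{F}$ and has total weight at most $4|X|$. List the distinct hubs as $y_1,\ldots,y_\tau$ in order of first appearance, and let $m_t$ be the capacity of the first selected set with hub $y_t$.

To prove (\ref{center}), we may assume that $\min_Ag=1$. Replacing $g$ by $\min\{g,1\}$, we may further assume that $g=1$ on $A$. Let $B$ be the union of the sets $A'$ selected up to and including the turn of $A$. Whether or not $A$ was selected,
\begin{equation*}
\cp(A\cup B)-\cp B\le\tfrac14\cp A.
\end{equation*}
The function $gv_B+(v_{A\cup B}-v_B)$ equals $1$ on $A$. Hence, by the triangle inequality and $ii$) of Lemma~\ref{lem_cap},
\begin{equation*}
\sqrt{\cp A}\le\sqrt{L_1[gv_B]}+\tfrac12\sqrt{\cp A}.
\end{equation*}
Each of the sets $A'$ forming $B$ has capacity at least $\cp A$, so $g$ vanishes at its hub. Also $\nu_B\le\sum_{A'}\nu_{A'}$, with the sum taken over these sets, by $ii$) of Lemma~\ref{lem_cap}. Part $iii$) now gives $L_1[gv_B]\le(L+N_0)[g]$, and (\ref{center}) follows.
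\end{IEEEproof}

Next we connect the centers to each other. The logarithmic objective below charges the added weight to the numbers $m_t$.

\begin{lemma}\label{lem_two}
There exists a Laplacian $N$ on $\mathcal{F}$ of total weight at most $9|X|$ such that
\begin{equation*}
(L+N)[f]\ge\tfrac1{20}\min\{\cp A,\cp B\}
\end{equation*}
whenever $j\in X$, $A,B\subseteq U_j$, $f=1$ on $A$, and $f=0$ on $B$.
\end{lemma}

\begin{IEEEproof}
Take $y_t$, $m_t$, and $N_0$ from Lemma~\ref{lem_centers}. Let $N_1$ be a Laplacian on $\mathcal{F}$ with positive weight on every edge and total weight at most $|X|$. For edge weights $c\ge0$ on $\mathcal{F}$, with Laplacian $N(c)$, put $H(c)=L+N_0+N_1+N(c)$. For $2\le t\le\tau$, define
\begin{equation*}
\gamma_t(c)=\min\big\{H(c)[\phi]:\ \phi(y_t)=1,\ \phi(y_1)=\cdots=\phi(y_{t-1})=0\big\}.
\end{equation*}
The graph of $H(c)$ is connected. Hence $\gamma_t>0$, and the minimizer $\phi_t$ is unique and depends smoothly on $c$. It follows that $\partial\gamma_t/\partial c_{ik}=(\phi_t(i)-\phi_t(k))^2$.

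Since $\gamma_t$ grows at most linearly in $c$, the function
\begin{equation*}
\sum_{t=2}^\tau m_t\log\gamma_t(c)-\sum_{\{i,k\}}c_{ik}
\end{equation*}
attains its maximum on $c\ge0$. At a maximizer, every edge $\{i,k\}$ of $\mathcal{F}$ satisfies
\begin{equation}\label{kkt}
\sum_{t=2}^\tau\frac{m_t}{\gamma_t}\big(\phi_t(i)-\phi_t(k)\big)^2\le1,
\end{equation}
with equality if $c_{ik}>0$. Multiplying by $c_{ik}$ and summing yields
\begin{equation*}
\sum_{\{i,k\}}c_{ik}=\sum_{t=2}^\tau m_t\frac{N(c)[\phi_t]}{\gamma_t}\le\sum_{t=2}^\tau m_t\le4|X|.
\end{equation*}
Thus $N=N_0+N_1+N(c)$ has total weight at most $9|X|$. Write $H=L+N$.

Let $A$, $B$, and $f$ be as in the statement, and let $m=\min\{\cp A,\cp B\}$. We may assume that $m>0$. Let $t$ be the last index with $m_t\ge m$. By solving a triangular system, we find
\begin{equation*}
p=f(y_1)\one+\sum_{s=2}^t\xi_s\phi_s
\end{equation*}
such that $g=f-p$ vanishes at $y_1,\ldots,y_t$. The vector $H\phi_s$ is supported on $\{y_1,\ldots,y_s\}$. Hence $\phi_2,\ldots,\phi_t,g$ are mutually orthogonal with respect to $H$, and
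\begin{equation*}
H[f]=H[p]+H[g],\qquad H[p]=\sum_{s=2}^t\xi_s^2\gamma_s.
\end{equation*}
By (\ref{kkt}) and the Cauchy--Schwarz inequality, $p$ changes by at most $\sqrt{H[p]/m}$ along each edge of $\mathcal{F}$. Applying (\ref{center}) to $g$ on $A$ and to $-g$ on $B$, we obtain $i\in A$ and $k\in B$ with $g_i-g_k\le4\sqrt{H[g]/m}$. The nodes $i$ and $k$ are within distance two in $\mathcal{F}$. Therefore,
\begin{equation*}
1=f_i-f_k\le2\sqrt{H[p]/m}+4\sqrt{H[g]/m}\le\sqrt{20H[f]/m},
\end{equation*}
as required.
\end{IEEEproof}

We can now state the main technical result of the paper.

\begin{theorem}\label{thm_ground}
There exists a Laplacian $N$ on $\mathcal{F}$ of total weight at most $9|X|$ with the following property. For every $j\in X$ and $f\in\R^X$, there exist $a\in\R$ and $g\in\R^X$ such that
\begin{equation*}
g=f-a\ \text{ on }U_j,\qquad (L+I)[g]\le321\,(L+N)[f].
\end{equation*}
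\end{theorem}

\begin{IEEEproof}
Take $N$ from Lemma~\ref{lem_two}, and write $H=L+N$, $U=U_j$, and $\nu=\nu_U$. By Lemma~\ref{lem_cap}, $\nu(A)\le\cp A$ for all $A\subseteq U$. Let $a$ be a median of $f$ with respect to $\nu$, and let $\psi$ be either $(f-a)_+$ or $(a-f)_+$. For $k\in\mathbb{Z}$, put
\begin{equation*}
A_k=\{i\in U:\psi(i)\ge2^k\},\qquad B=\{i\in U:\psi(i)=0\},\qquad \psi_k=\min\{(\psi-2^{k-1})_+,2^{k-1}\}.
\end{equation*}
Then $\nu(A_k)\le\nu(B)$, while $\psi_k=2^{k-1}$ on $A_k$ and $\psi_k=0$ on $B$. Lemma~\ref{lem_two} gives $4^{k-1}\nu(A_k)\le20H[\psi_k]$. Along any edge, the increments of the $\psi_k$ have a common sign and sum to the increment of $\psi$. Hence $\sum_kH[\psi_k]\le H[\psi]$, and
\begin{equation*}
\sum_{i\in U}\nu(i)\psi(i)^2\le\sum_k4^{k+1}\nu(A_k)\le320H[\psi].
\end{equation*}
Since $H[(f-a)_+]+H[(a-f)_+]\le H[f]$, we obtain $\sum_{i\in U}\nu(i)(f_i-a)^2\le320H[f]$. The result follows from $iii$) of Lemma~\ref{lem_cap} with $g=(f-a)v_U$.
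\end{IEEEproof}

\subsection{Conductances of Radius $r$}

We return to the graph $\G$. A larger radius lets us spread the added weight over more nodes, which lowers the degrees.

\begin{theorem}\label{thm_radius}
Let $L$ be a $1$-local Laplacian on $\G$, and let $1\le r\le n$. There exists an $r$-local Laplacian $N$, with degrees at most $342n/r$, such that the null space of $L+N$ is spanned by $\one$ and
\begin{equation}\label{resist}
d\T(L+N)^+d\le2025\,d\T(L+I)^{-1}d
\end{equation}
for every $d\in\one^\perp$ that is supported on some $\mathcal{B}_1(j)$.
\end{theorem}

\begin{IEEEproof}
It suffices to find $N$ such that, for every $j$ and $f$, there exist $a$ and $f'$ with
\begin{equation}\label{ext}
f'=f-a\ \text{ on }\mathcal{B}_1(j),\qquad L_1[f']\le2025\,(L+N)[f].
\end{equation}
Indeed, then $(d\T f)^2=(d\T f')^2\le2025\,(d\T L_1^{-1}d)\,(L+N)[f]$. Taking $d=e_i-e_j$ for the edges of $\G$ identifies the null space, and taking $f=(L+N)^+d$ gives (\ref{resist}).

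If $r\le8$, then Theorem~\ref{thm_ground} with $\mathcal{F}=\G$ gives (\ref{ext}), with degrees at most $9n\le72n/r$. So let $r\ge9$, and put $s=\lfloor r/9\rfloor\ge r/18$ and $\omega=n/s$.

First we construct $N$. Choose a maximal set of nodes with pairwise distances greater than $2s$, and partition $\V$ into blocks by assigning each node to a nearest chosen node. Each block contains a ball of radius $s$ and lies in a ball of radius $2s$. Thus it has at least $s$ nodes and diameter at most $4s$.

Let $X$ consist of $\V$ and one new node for each block, so that $|X|\le2n$. Extend $L$ to a Laplacian $\hat L$ on $X$ by joining each $i\in\V$ to its block $C(i)$ with weight $\omega$. Let $\mathcal{F}$ join two blocks when their distance in $\G$ is at most $s$, and let it have no other edges. Theorem~\ref{thm_ground}, applied to $\hat L$ and $\mathcal{F}$, gives a Laplacian $\hat N$ with weights $c_{CC'}$ of total at most $18n$. With $\bar f_C$ denoting the mean of $f$ on $C$, define
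\begin{equation*}
N[f]=\omega\sum_{i\in\V}(f_i-\bar f_{C(i)})^2+\sum_{\{C,C'\}}\frac{c_{CC'}}{|C||C'|}\sum_{i\in C,\,k\in C'}(f_i-f_k)^2.
\end{equation*}
The first term puts weight $\omega/|C|$ on each pair of nodes in a block $C$. Hence $N$ is a $9s$-local Laplacian with degrees at most $\omega+18n/s\le342n/r$.

Next, fix $j$ and $f$, and let $E=(L+N)[f]$. Extend $f$ to $\hat f\in\R^X$ by the block means. By Jensen's inequality, $(\hat L+\hat N)[\hat f]\le E$. Every block that meets $\mathcal{B}_s(j)$ belongs to $U_{C(j)}$. Thus there exist $a$ and $\hat g$ with $(\hat L+I)[\hat g]\le321E$ such that $\hat z=\hat f-a-\hat g$ vanishes at the new nodes of all these blocks. The restrictions $g$ and $z$ to $\V$ then satisfy
\begin{equation*}
L_1[g]\le18^2E,\qquad L[z]+\omega\sum_{i\in\mathcal{B}_s(j)}z_i^2\le\hat L[\hat z]\le(1+\sqrt{321})^2E\le19^2E.
\end{equation*}

Finally, we truncate $z$ far from $j$. Let $\delta\ge0$ satisfy $\delta^2=\frac1s\sum_{i\in\mathcal{B}_s(j)}z_i^2$. By the pigeonhole principle, there exists $\rho\in\{1,\ldots,s\}$ such that $|z_i|\le\delta$ at all nodes whose distance from $j$ is exactly $\rho$. Let $z'=z$ on $\mathcal{B}_\rho(j)$, and let $z'$ be the truncation of $z$ to $[-\delta,\delta]$ elsewhere. The two rules agree at distance $\rho$, and $L$ is $1$-local, so $L[z']\le L[z]$. Moreover,
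\begin{equation*}
\|z'\|^2\le(s+n)\delta^2\le2\omega\sum_{i\in\mathcal{B}_s(j)}z_i^2.
\end{equation*}
Hence $L_1[z']\le2\cdot19^2E\le27^2E$. Since $(18+27)^2=2025$, the function $f'=g+z'$ satisfies (\ref{ext}).
\end{IEEEproof}

\section{Semistable $\mathcal{H}_2$ Control Design with a Performance Guarantee}

In this section, we use a multiple of $N$ as the gain. The next lemma bounds the control effort directly in terms of the centralized cost. It does not require the gain to commute with $L$.

\begin{lemma}\label{lem_effort}
Let $M$ be a Laplacian with $\|M\|\le\kappa$, where $\kappa\ge1$. Assume that the columns of $D$ lie in the range of $H=L+M$. Then $-M$ is conservative and semistabilizing, and
\begin{equation*}
J(-M)\le\tfrac12\tr H^+W+2\kappa^2\tr(I+L)^{-1}W.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
The closed loop $-H$ is symmetric and negative semidefinite, and the state term in (\ref{cost}) equals $\frac12\tr H^+W$. Note that $M^2\le\kappa M\le\kappa H$ and $M^2\le\kappa^2I$. Write $x=x_1+x_2$, where $x_1$ and $x_2$ lie in the spectral subspaces of $H$ for $[0,\kappa]$ and $(\kappa,\infty)$, respectively. Then
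\begin{equation*}
\|Mx\|^2\le2\kappa H[x_1]+2\kappa^2\|x_2\|^2.
\end{equation*}
Thus $M^2\le\varphi(H)$, where $\varphi(\lambda)=2\min\{\kappa\lambda,\kappa^2\}$. For $\lambda>0$,
\begin{equation*}
\int_0^\infty\varphi(\lambda)e^{-2\lambda t}\,{\rm d}t=\frac{\kappa^2}{\max\{\kappa,\lambda\}}\le\frac{2\kappa^2}{1+\lambda}.
\end{equation*}
Hence the control term is at most $2\kappa^2\tr(I+H)^{-1}W\le2\kappa^2\tr(I+L)^{-1}W$.
\end{IEEEproof}

\begin{theorem}\label{thm_upper}
Consider a closed diffusive network with $n$ nodes, and let $1\le r\le n$. Let $N$ be given by Theorem~\ref{thm_radius}. Then
\begin{equation}\label{gain}
K=-\tfrac1{12}(r/n)^{2/3}N
\end{equation}
belongs to $\mathcal{K}_r$, does not depend on $D$, and satisfies
\begin{equation}\label{upper}
J(K)\le4\cdot10^4\,(n/r)^{2/3}J_*.
\end{equation}
In the absence of noise, the closed loop converges to the average of the initial states.
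\end{theorem}

\begin{IEEEproof}
Let $\eta=n/r$ and $M=-K$. Then $\|M\|\le57\eta^{1/3}$. The matrices $L+M$ and $L+N$ have the same null space, and $L+M\ge(L+N)/(12\eta^{2/3})$. Applying (\ref{resist}) to each column of $D$ gives
\begin{equation}\label{tracebound}
\tr(L+N)^+W\le2025\tr(I+L)^{-1}W.
\end{equation}
Lemma~\ref{lem_effort} and (\ref{bench}) now yield $J(K)\le(12\cdot2025+4\cdot57^2)\eta^{2/3}J_*$, which implies (\ref{upper}). Finally, $e^{-(L+M)t}\to\frac1n\one\one\T$.
\end{IEEEproof}

The proof of Lemma~\ref{lem_centers} may examine exponentially many sets. The design itself does not need to.

\begin{corollary}\label{cor_sdp}
Under the assumptions of Theorem~\ref{thm_upper}, let $(N,Z)$ solve the semidefinite program
\begin{equation*}
\min\left\{\tr Z:\ N\text{ is an $r$-local Laplacian},\ \ \max_iN_{ii}\le\frac{342n}{r},\ \ \begin{bmatrix}L+N&D\\D\T&Z\end{bmatrix}\ge0\right\}.
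\end{equation*}
Then the gain (\ref{gain}) belongs to $\mathcal{K}_r$ and satisfies (\ref{upper}).
\end{corollary}

\begin{IEEEproof}
The matrix inequality says that the columns of $D$ lie in the range of $L+N$ and that $Z\ge D\T(L+N)^+D$. The program is feasible by Theorem~\ref{thm_radius}, and its sublevel sets are compact. Hence a minimizer exists and satisfies (\ref{tracebound}). The proof of (\ref{upper}) applies unchanged.
\end{IEEEproof}

\begin{remark}
Suppose that $x(0)$ is independent of the noise and has covariance $V$. This adds $\tr\Phi V\Phi\T(I+K\T K)$ to the cost, where $\Phi=\lim_{t\to\infty}e^{\tilde At}$. For a conservative gain, $\one\T\Phi=\one\T$, so the added term is at least $\one\T V\one/n$. The gain of Theorem~\ref{thm_upper} attains this value. Thus (\ref{upper}) remains true if $J_*$ is replaced by the optimal cost over all conservative gains. \hfill$\blacklozenge$
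\end{remark}

\begin{remark}
A large loss requires strong couplings or many neighbors. Let $L_\G$ be the unweighted Laplacian of $\G$, and let $\Delta$ be its largest degree. For $d$ as in Theorem~\ref{thm_radius}, we have $(d\T f)^2\le\|d\|^2L_\G[f]$. Hence $N=(1+\|L\|)L_\G$ satisfies (\ref{resist}). The proof of Theorem~\ref{thm_upper}, with $\eta=\Delta(1+\|L\|)$, then gives $J_1/J_*=O(\eta^{2/3})$. \hfill$\blacklozenge$
\end{remark}

\section{Optimality Analysis}

We now show that the order in (\ref{upper}) cannot be improved by searching over all of $\mathcal{K}_r$.

\subsection{Networks with a Bridge}

Both examples have the following form. The node set splits into $\V_1$ and $\V_2$, each of size $m\ge2$. The only edge between them is a bridge $\{i_1,i_2\}$ of plant weight one, where $i_k\in\V_k$. The matrix $W$ is the Laplacian of a spanning tree with positive weights, which we call \textit{intensities}, and the bridge has intensity $m$.

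Such noise fits (\ref{plant}). Root the tree, and let the column of $D$ at the root be zero. For any other node $j$, let column $j$ be $\sqrt\zeta\,(e_i-e_j)$, where $i$ is the parent of $j$ and $\zeta$ is the intensity of $\{i,j\}$. Then $DD\T=W$ and ${\rm rank}\,D=n-1$.

Let $K\in\mathcal{K}_r$ and $9J(K)\le\beta<\infty$. It is convenient to move the bridge from the plant to the controller, so put
\begin{equation*}
b=e_{i_2}-e_{i_1},\qquad L_0=L-bb\T,\qquad F=K-bb\T.
\end{equation*}
Then $F$ is conservative and $r$-local, and $\|Fx\|^2\le2\|Kx\|^2+8\|x\|^2$. By Lemma~\ref{lem_cov},
\begin{equation}\label{lyap2}
W=L_0Q+QL_0-FQ-QF\T,\qquad Q\one=0,\qquad \tr Q+\tr FQF\T\le\beta.
\end{equation}

The first lemma shows that a cheap controller cannot remove fast fluctuations, however large its entries are.

\begin{lemma}\label{lem_floor}
Assume that $W\ge\sigma I$ on $\one^\perp$, where $\sigma>0$, and let $\mu=\beta/\sigma$. Then $Q\ge\frac12\Sigma$, where
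\begin{equation*}
\Sigma=\int_0^\infty e^{-2\mu t}e^{-L_0t}We^{-L_0t}\,{\rm d}t.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
The matrix $\Sigma$ annihilates $\one$, is positive definite on $\one^\perp$, and satisfies $L_0\Sigma+\Sigma L_0+2\mu\Sigma=W$. Let $q$ be the largest number with $Q\ge q\Sigma$. Then $Qp=q\Sigma p$ for some unit vector $p\in\one^\perp$, and hence
\begin{equation*}
2p\T L_0Qp=qW[p]-2\mu Q[p].
\end{equation*}
By (\ref{lyap2}), $|p\T FQp|\le\sqrt{\beta Q[p]}$ and
\begin{equation*}
(1-q)W[p]\le-2\mu Q[p]+2\sqrt{\beta Q[p]}\le\frac{\beta}{2\mu}=\frac\sigma2.
\end{equation*}
Since $W[p]\ge\sigma$, it follows that $q\ge\frac12$.
\end{IEEEproof}

The second lemma shows that a cheap controller needs a large gain across the bridge. Let $\Pi$ be the orthogonal projection onto the span of $\one_{\V_1}$ and $\one_{\V_2}$, and define
\begin{equation*}
\alpha_1=\one_{\V_2}\T F\one_{\V_1},\qquad\alpha_2=\one_{\V_1}\T F\one_{\V_2},\qquad h=F\T\one_{\V_2}.
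\end{equation*}

\begin{lemma}\label{lem_flux}
If $L_0\ge\lambda(I-\Pi)$ with $\lambda>0$, then
\begin{equation}\label{flux}
\frac m2\le\beta(|\alpha_1|+|\alpha_2|)+\frac{\|h\|}{\lambda}\big(\beta\sqrt m+\beta\|h\|+2m\big).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $p=\one_{\V_2}$, so that $L_0p=0$ and $Wp=mb$. By (\ref{lyap2}),
\begin{equation*}
L_0Qp=mb+FQp+Qh.
\end{equation*}
Multiplying by $p\T$ gives $|h\T Qp|=m/2$. Since $L_0\Pi=0$, $\|Q\|\le\beta$, and $\|FQ\|\le\beta$, the same identity gives
\begin{equation*}
\|(I-\Pi)Qp\|\le\lambda^{-1}\big(\beta\sqrt m+\beta\|h\|+2m\big).
\end{equation*}
Let $v=(\one_{\V_2}-\one_{\V_1})/\sqrt{2m}$. Since $\one\T Q=0$, we have $\Pi Qp=(v\T Qp)v$, where $|v\T Qp|\le\beta\sqrt m$. Since $\one\T F=0$, we have $h\T v=-(\alpha_1+\alpha_2)/\sqrt{2m}$. Splitting $h\T Qp=h\T\Pi Qp+h\T(I-\Pi)Qp$ proves (\ref{flux}).
\end{IEEEproof}

\subsection{Two Cliques with Unit Couplings}

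\begin{theorem}\label{thm_barbell}
Let $n=2m\ge4$, let $\V_1$ and $\V_2$ be cliques, and let every edge have plant weight one. Give intensity $m$ to the bridge and intensity one to the edges joining $i_k$ to the rest of $\V_k$, $k=1,2$. Then
\begin{equation*}
\frac{J_1}{J_*}\ge\frac1{72}\Big(\frac{n}{320}\Big)^{2/3}.
\end{equation*}
\end{theorem}

\begin{IEEEproof}
Here $L_0=m(I-\Pi)$, $\tr\Pi W=2$, and $\tr W\le6m$. Hence, by (\ref{bench}),
\begin{equation*}
J_*\le\tr(I+L_0)^{-1}W\le\tr\Pi W+\frac{\tr W}{m+1}\le8.
\end{equation*}
Let $K\in\mathcal{K}_1$ have finite cost, and put $\beta=9J(K)$. It suffices to show that $\beta\ge(m/160)^{2/3}$, so we may assume that $\beta\le m$. Applying (\ref{bench}) to the plant $L_0$ with gain $F$ shows that $\beta\ge\frac12\tr\Pi W=1$.

Let $W_0=W-mbb\T$. For $f\in\one^\perp$ and $a=(f_{i_1}+f_{i_2})/2$,
\begin{equation*}
\|f\|^2\le\|f-a\one\|^2\le2W_0[f]+m(b\T f)^2\le2W[f].
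\end{equation*}
Thus Lemma~\ref{lem_floor} applies with $\sigma=\frac12$ and $\mu=2\beta\le2m$. Since $L_0W_0=mW_0$, it gives
\begin{equation*}
Q\ge\frac{W_0}{4(m+\mu)}\ge\frac{W_0}{12m}.
\end{equation*}
Let $\ell\T$ be row $i_2$ of $F$. It equals $\alpha_1$ at $i_1$ and vanishes on the rest of $\V_1$. Therefore,
\begin{equation*}
\beta\ge Q[\ell]\ge\frac{(m-1)\alpha_1^2}{12m}\ge\frac{\alpha_1^2}{24},
\end{equation*}
and likewise $\alpha_2^2\le24\beta$. Locality and conservation give $h=\alpha_1e_{i_1}-\alpha_2e_{i_2}$, so $\|h\|\le7\sqrt\beta$. Now (\ref{flux}), with $\lambda=m$ and $1\le\beta\le m$, yields
\begin{equation*}
\frac m2\le10\beta^{3/2}+\frac{7\beta^{3/2}}{\sqrt m}+\frac{49\beta^2}{m}+14\sqrt\beta\le80\beta^{3/2},
\end{equation*}
as required.
\end{IEEEproof}

\begin{remark}
By Lemma~\ref{lem_cov}, this bound holds for every topology-preserving semistabilizing gain whose closed loop has a nonzero equilibrium. In particular, it covers all relative feedback, that is, all such gains with $K\one=0$.

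The admissible sets of \cite{HL} also allow asymptotically stable closed loops for which $(\tilde A,D)$ is controllable. The gain $-\frac12I-\varepsilon e_1e_1\T$, $\varepsilon>0$, is of this kind, because $\one$ spans the left null space of $D$ and is not a left eigenvector of $\tilde A$. As $\varepsilon\to0$, its cost tends to a limit of at most $\frac54J_*$. Hence, on this network with $n$ large, a minimizer of the LQS cost (\ref{cost}) over those sets cannot retain a continuum of equilibria. \hfill$\blacklozenge$
\end{remark}

\subsection{Weighted Paths}

A controller of radius $r$ can average $r$ measurements on each side of the bridge. We defeat this by making those $r$ nodes fluctuate together. The construction uses large coupling weights on two separate scales.

\begin{theorem}\label{thm_path}
Let $1\le r\le m/2$. There exists a closed diffusive network on the path with $2m$ nodes, with ${\rm rank}\,D=2m-1$, such that
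\begin{equation*}
\frac{J_r}{J_*}\ge\frac1{63}\Big(\frac{m}{12r}\Big)^{2/3}.
\end{equation*}
\end{theorem}

\begin{IEEEproof}
Let the middle edge be the bridge. Split $\V_k$ into the segment $\mathcal{I}_k$ of the $r$ nodes nearest the bridge and the remaining segment $\mathcal{O}_k$. Let $b_k$ be the incidence vector of the edge between $\mathcal{I}_k$ and $\mathcal{O}_k$, with entry $+1$ in $\mathcal{I}_k$. Put $B=b_1b_1\T+b_2b_2\T$, and let $S$ be the unweighted Laplacian of the edges inside the four segments. For $\theta\ge m$, define
\begin{equation*}
L_0=\theta B+\theta^2S,\qquad L=L_0+bb\T,\qquad W=mbb\T+\theta B+\frac{\theta^2}{m}S.
\end{equation*}
We keep $m$ and $r$ fixed and let $\theta\to\infty$. Then $L_0\ge\lambda(I-\Pi)$ with $\lambda\to\infty$.

First we bound $J_*$. An edge of weight $a$ in $L_0$ and intensity $\zeta$ contributes at most $\zeta/a$ to $\tr(I+L_0)^{-1}W$. Thus the edges of $S$ contribute at most $2$ in total, and so do the edges of $B$. The contribution of the bridge tends to $m\,b\T\Pi b=2$. By (\ref{bench}), $J_*\le7$ for large $\theta$.

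Let $\beta=(m/(12r))^{2/3}$. It remains to show that $9J_r\ge\beta$ for large $\theta$. Suppose instead that gains $K\in\mathcal{K}_r$ with $9J(K)\le\beta$ exist along a sequence $\theta\to\infty$.

We claim that these gains are bounded. All intensities are at least one, so $\sigma$ and $\mu$ in Lemma~\ref{lem_floor} can be chosen independently of $\theta$. Also $W\ge L_0/m$. Hence $W\ge\varepsilon(L_0+\mu I)$ on $\one^\perp$ for some $\varepsilon>0$ independent of $\theta$, and Lemma~\ref{lem_floor} gives $Q\ge\frac\varepsilon4I$ on $\one^\perp$. Since $\tr FQF\T\le\beta$, each row of $F$ is bounded up to a multiple of $\one\T$. Each row also has a zero entry, because $2r+1<2m$. This proves the claim.

Pass to a subsequence along which $F$ converges, and let $\bar\alpha_k$ be the limit of $\alpha_k$. Taking limits in (\ref{flux}) gives
\begin{equation}\label{fluxlim}
m/2\le\beta(|\bar\alpha_1|+|\bar\alpha_2|).
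\end{equation}

Next we bound $\bar\alpha_1$. The projection of $b_k$ onto the null space of $S$ is
\begin{equation*}
z_k=\frac{\one_{\mathcal{I}_k}}{r}-\frac{\one_{\mathcal{O}_k}}{m-r}.
\end{equation*}
We have $z_1\T z_2=0$ and $\|z_k\|^2\le2/r$. By Lemma~\ref{lem_limit} in the Appendix, $e^{-L_0t/\theta}b_1\to e^{-\|z_1\|^2t}z_1$ for every $t>0$. Let $\ell=F\T\one_{\mathcal{I}_2}$. Since $F$ is $r$-local, its only nonzero entries between the two halves lie between $\mathcal{I}_1$ and $\mathcal{I}_2$. Hence $\ell\T z_1=\alpha_1/r$. By Lemma~\ref{lem_floor} and a change of the time variable,
\begin{equation*}
r\beta\ge Q[\ell]\ge\frac12\int_0^\infty e^{-2\mu t/\theta}\big(\ell\T e^{-L_0t/\theta}b_1\big)^2\,{\rm d}t.
\end{equation*}
Fatou's lemma now gives
\begin{equation*}
r\beta\ge\frac{(\bar\alpha_1/r)^2}{4\|z_1\|^2}\ge\frac{\bar\alpha_1^2}{8r}.
\end{equation*}
Thus $|\bar\alpha_1|\le r\sqrt{8\beta}$, and exchanging the two halves gives the same bound for $\bar\alpha_2$. Then (\ref{fluxlim}) implies that
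\begin{equation*}
\frac m2\le2\sqrt8\,r\beta^{3/2}=\frac{\sqrt8}{6}\,m<\frac m2,
\end{equation*}
which is a contradiction.
\end{IEEEproof}

Combining the two parts of the paper, we obtain the main result.

\begin{theorem}\label{thm_main}
For closed diffusive networks with the cost (\ref{cost}), and for all $n\ge2$ and $1\le r\le n$, the worst-case loss of conservative, $r$-local, static feedback satisfies
\begin{equation*}
10^{-3}\,(n/r)^{2/3}\le\Gamma(n,r)\le4\cdot10^4\,(n/r)^{2/3}.
\end{equation*}
\end{theorem}

\begin{IEEEproof}
For a network with $n'\le n$ nodes, apply Theorem~\ref{thm_upper} with radius $\min\{r,n'\}$, and note that $n'/\min\{r,n'\}\le n/r$. This gives the upper bound. If $n<4r$, the lower bound follows from $J_r\ge J_*$. Otherwise, apply Theorem~\ref{thm_path} with $m=\lfloor n/2\rfloor\ge n/3$, and use $63\cdot36^{2/3}<10^3$.
\end{IEEEproof}

\section{Conclusion}

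For undirected diffusive networks with local conservative noise and identity cost weights, static feedback of radius $r$ that preserves the conserved quantity loses a worst-case factor of order $(n/r)^{2/3}$ against centralized control. A semidefinite program over symmetric gains achieves this order. A nonconvex search over signed and asymmetric gains may help on a particular network, but it cannot improve the worst-case exponent. We have not optimized the constants. The corresponding questions for directed plants and for dynamic controllers are left open.

\appendix

The following singular perturbation fact is standard. We include its short proof.

\begin{lemma}\label{lem_limit}
Let $B$ and $S$ be symmetric and positive semidefinite, and let $\Pi_S$ be the orthogonal projection onto the null space of $S$. Then, for every vector $y_0$ and every $t>0$,
\begin{equation*}
\lim_{\theta\to\infty}e^{-(B+\theta S)t}y_0=e^{-\Pi_SB\Pi_St}\,\Pi_Sy_0.
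\end{equation*}
\end{lemma}

\begin{IEEEproof}
Let $y(t)=e^{-(B+\theta S)t}y_0$, so that $\|y(t)\|\le\|y_0\|$. Since $\lambda e^{-2\lambda t}\le1/t$ for $\lambda\ge0$, we have $\theta S[y(t)]\le\|y_0\|^2/t$. Hence $(I-\Pi_S)y(t)\to0$ as $\theta\to\infty$, for every $t>0$. Moreover,
\begin{equation*}
\Pi_S\dot y=-\Pi_SB\Pi_Sy-\Pi_SB(I-\Pi_S)y.
\end{equation*}
The result follows from variation of constants and dominated convergence.
\end{IEEEproof}

\end{document}
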